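\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\sig}{\sigma}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\ka}{\kappa}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Eh}{\widehat{\mathsf{E}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Instance-optimal structure learning of\\ antiferromagnetic Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many i.i.d.\ samples an efficient algorithm needs to recover the graph of an antiferromagnetic Ising model on $\{0,1\}^p$ with bounded external field. Existing guarantees for general graphs are exponential in the maximum degree. Let $q$ be the smallest probability with which two non-adjacent nodes are simultaneously occupied. Order $1/q$ samples are needed to decide a single edge, even if the rest of the model is revealed. Our first result is that this bound is achievable up to logarithmic factors on \emph{every} graph. For any fixed interaction strength, however weak, we recover the graph from $n=\Ot(1/q)\log p$ samples in time $p^2\,\mathrm{poly}(n)$, with no assumption on degrees or correlation decay. In particular, almost all graphs on $p$ nodes can be learned in polynomial time. Our second result gives the same kind of optimality when the edges have different and unknown strengths in a fixed range.
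\end{abstract}

\section{Introduction}

Structure learning is the task of finding the graph $G$ of a graphical model from independent samples $\sig^{(1)},\dots,\sig^{(n)}$. Its cost is usually measured on the worst graph of a given maximum degree $d$. This paper determines the cost graph by graph, for the repelling models
\begin{equation}\label{e:model}
\P(\sig)=\frac1Z\exp\Big\{\sum_{u\in V}h_u\sig_u-\sum_{\{u,v\}}\beta_{uv}\sig_u\sig_v\Big\},\qquad \sig\in\{0,1\}^V,\quad |V|=p\ge2 .
\end{equation}
Here $\beta_{uv}\in[0,\infty]$, the edges of $G$ are the pairs with $\beta_{uv}>0$, and the unknown fields satisfy $h_u\le h$ for a constant $h\geq0$. Node $u$ is \emph{occupied} if $\sig_u=1$. The model is \emph{uniform} if all edges have the same weight $\beta$. The case $\beta=\infty$ is the hard-core model.

\subsection{Dependence on the degree}

Bresler, Gamarnik, and Shah~\cite{BGS} showed that uniform models of bounded degree can be learned in time $\Ot(p^2)$ when the repulsion is strong. Their exponent grows to $d+2$ as the repulsion weakens. Bresler~\cite{Bresler} then obtained time $\Ot(p^2)$ for all Ising models with bounded degree and bounded weights. Vuffray et al.~\cite{VMLC}, Klivans and Meka~\cite{KM}, and Wu, Sanghavi, and Dimakis~\cite{WSD} reduced the number of samples to a single exponential in the total weight at a node. For the uniform model these bounds contain a factor $e^{\Theta(\beta d)}$. Some exponential in $d$ is necessary in the worst case~\cite{SW,BGS}.

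Several papers avoid this factor for special families. Gaitonde and Mossel~\cite{GM} and Chandrasekaran and Klivans~\cite{CK} treat spin glasses, where random signs keep the local fields small. Daskalakis, Kandiros, and Yao~\cite{DKY} learn antiferromagnets on expanders in total variation, under a spectral condition that implies rapid mixing. None of these results says which graphs are responsible for the exponential.

\medskip\noindent\textbf{Question 1:} How many samples are needed to learn a given graph, and can one efficient algorithm achieve this number on all graphs?

\subsection{Pair probabilities}

The hard-core model suggests an answer. Write
\[
q_{uv}=\P(\sig_u=\sig_v=1),\qquad q=\min_{\{u,v\}\notin E(G)}q_{uv}.
\]
The algorithm \textsc{simpleHC} of~\cite{BGS} declares a pair to be a non-edge once both nodes are seen occupied, so it needs $O(q^{-1}\log p)$ samples regardless of degree. Blanca et al.~\cite{BCSV} study similar procedures for other hard constraints. With soft repulsion the test breaks down: adjacent nodes do appear together, and may even be positively correlated. Our first result is that $q$ nevertheless remains the right quantity.

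\begin{theorem}[Informal]\label{t:inf1}
Fix $\beta>0$ and $h$. Every uniform model can be learned from $n=\Ot(1/q)\log p$ samples in time $p^2\,\mathrm{poly}(n)$. Conversely, $\Omega(1/q)$ samples are needed to distinguish it from a certain model with one more edge.
\end{theorem}

The two bounds also match in their dependence $\beta^{-2}$ as $\beta\to0$; see Theorems~\ref{t:uniform} and~\ref{t:lower}. When $|h_u|\le h$ they have the following consequences (Corollary~\ref{c:examples}).
\begin{itemize}
\item Almost every graph on $p$ nodes can be learned in polynomial time. The bounds of \cite{VMLC,KM,WSD} are $e^{\Theta(p)}$ for such graphs.
\item Line graphs and unit disk graphs need only $\mathrm{poly}(d)\log p$ samples.
\item The worst graphs of degree $d$ need $\big(\frac{1+e^h}{1+e^{h-\beta}}\big)^{2d}$ samples, up to a factor $\mathrm{poly}(d)\log p$.
\end{itemize}

Two features of repulsion drive the proof. An occupied node feels only a logarithmic amount of repulsion, whatever its degree. In turn, this prevents the occupation variables from being nearly linearly dependent. These facts make $\ell_1$-regularized logistic regression~\cite{RWL} accurate for \emph{most} neighbors of a node. Passing directly from most to all would cost at least another factor of the degree. Instead we round the estimate, center the penalty at the rounded vector, and fit again. Each round halves the weighted number of mistakes. This is a relative of Zhang's multi-stage convex relaxation~\cite{Zhang}.

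\subsection{Unknown interaction strengths}

Rounding uses the fact that every weight is $0$ or $\beta$.

\medskip\noindent\textbf{Question 2:} Is the same sample complexity achievable when each edge has its own unknown weight?\medskip

\begin{theorem}[Informal]\label{t:inf2}
Suppose the edge weights lie in a fixed interval $[\alpha,B]\subset(0,\infty)$, and let $q$ now be the minimum of $q_{uv}$ over all pairs. Then $n=\Ot(1/(\eps^2q))$ samples and time $p^2\,\mathrm{poly}(n)$ suffice to find the graph and every weight to within $\eps$. The dependence on $q$ is optimal for every such model.
\end{theorem}

Here rounding is replaced by an estimate whose bias is the product of the errors at the two ends of an edge. This is the doubly robust estimator of a conditional odds ratio~\cite{TRR}. The difficulty is that a pair may be occupied in only polylogarithmically many samples, far fewer than the number of other weights that affect it.

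Our bounds have three limitations. The constants depend on $h$, so we obtain no improvement for the zero-field $\pm1$ antiferromagnet, where $h_u=\beta\deg(u)/2$. If $\beta$ grows with $p$, Theorem~\ref{t:uniform} loses a factor $\min\{e^\beta,d+1\}^2$. In Theorem~\ref{t:inf2} the dependence on $e^B/\alpha$ and $\log p$ is polynomial, and we do not claim that it is optimal.

\section{Two consequences of repulsion}

Throughout, $\lam=e^h$, and $c,C$ denote positive constants that depend only on $h$ and may change from line to line. Let $N(u)$ be the neighborhood of $u$, let $q_u=\P(\sig_u=1)$, and let $\P_{uv},\E_{uv}$ denote conditioning on $\sig_u=\sig_v=1$. The configuration $\sig-u$ is $\sig$ with $\sig_u$ set to zero. Put $\phi(t)=\min\{t^2,1\}$.

In this section all weights are finite. Define the \emph{load}, the odds, and the conditional occupation probability at $u$ by
\[
L_u(\sig)=\sum_{v\ne u}\beta_{uv}\sig_v,\qquad r_u=e^{h_u-L_u}\le\lam e^{-L_u},\qquad \pi_u=\frac{r_u}{1+r_u}.
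\]
None of them depends on $\sig_u$. Matching each configuration containing $u$ with $\sig-u$ gives, for any function $F$,
\begin{equation}\label{e:delete}
\E[\sig_uF(\sig-u)]=\E[(1-\sig_u)\,r_u\,F(\sig)].
\end{equation}

\begin{lemma}\label{l:load}
For all $u\ne v$ and $s\ge1$:
\begin{enumerate}
\item[(i)] $\E[L_u\mid\sig_u=1]\le\log(\lam/q_u)$ and $\E_{uv}L_u\le\log(\lam/q_{uv})$.
\item[(ii)] $\P(\sig_u=1,L_u>s)\le\lam e^{-s}$ and $\E[\sig_uL_u\ind\{L_u>s\}]\le\lam se^{-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:delete}, $\E[\sig_u\sig_ve^{L_u}]\le\E[\sig_ue^{L_u}]\le\lam$. Jensen's inequality gives (i). Part (ii) follows from $\pi_u\le\lam e^{-L_u}$.
\end{proof}

The next lemma recovers the coefficients of an affine function from its typical values. Its proof uses a lattice version of the variance formula for point process innovations~\cite{BMP}.

\begin{lemma}\label{l:curv}
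Suppose the weights are at most $B$ and the degrees at most $d$. Let $\Gamma=\min\{e^B,d+1\}$ and $s\ge1$. Given $\delta(\sig)=\delta_0+\sum_{j\ne u}\delta_j\sig_j$, let $J$ be any set of nodes $j\ne u$ with $q_{uj}\ge\lam e^{-s}$ and $\P_{uj}(|\delta|\le1)\ge1/4$. Then
\[
\sum_{j\in J}q_{uj}\,\phi(\delta_j)\le C\,\Gamma s\;\E[\sig_u\phi(\delta)].
\]
\end{lemma}
\begin{proof}
Let $\psi_j=\sig_j-(1-\sig_j)r_j$. By \eqref{e:delete}, for $j\ne u$ and any $F$,
\begin{equation}\label{e:parts}
\E[\sig_u\psi_jF]=\E\big[\sig_u\sig_j\big(F(\sig)-F(\sig-j)\big)\big].
\end{equation}
Taking $F=\psi_j$, and then $F=\psi_i$ with $i\notin\{u,j\}$, we get
\[
\E[\sig_u\psi_j^2]\le(1+\lam)q_{uj},\qquad
\E[\sig_u\psi_j\psi_i]=(e^{\beta_{ij}}-1)\,\E[\sig_u\sig_j\sig_i]\ge0 .
\]
Fix $j\in J$ and sum the second expression over $i$. The sum is at most $e^Bq_{uj}\E_{uj}L_j\le e^Bs\,q_{uj}$ by Lemma~\ref{l:load}. It is also at most $\lam d\,q_{uj}$, since $\P_{uj}(\sig_i=1)\le\lam e^{-\beta_{ij}}$. Using $|z_iz_j|\le(z_i^2+z_j^2)/2$, we conclude that for any real numbers $z_j$,
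\[
\E\Big[\sig_u\Big(\sum_{j\in J}z_j\psi_j\Big)^2\Big]\le C\Gamma s\sum_{j\in J}q_{uj}z_j^2 .
\]
Let $z_j$ be $\delta_j$ clipped to $[-1,1]$, and let $F$ be $\delta$ clipped to $[-2,2]$. When $\sig_j=1$, the product $z_j(F(\sig)-F(\sig-j))$ is nonnegative, and it is at least $z_j^2$ if $|\delta(\sig)|\le1$. With $Q=\sum_{j\in J}q_{uj}z_j^2$, equation \eqref{e:parts} and Cauchy--Schwarz give
\[
\frac Q4\le\E\Big[\sig_uF\sum_{j\in J}z_j\psi_j\Big]\le\big(\E[\sig_uF^2]\cdot C\Gamma s\,Q\big)^{1/2}.
\]
The lemma follows because $F^2\le4\phi(\delta)$ and $z_j^2=\phi(\delta_j)$.
\end{proof}

\section{Learning the graph of a uniform model}

\subsection{Refitting around a guess}\label{s:refit}

Both of our algorithms use a subroutine that improves a guess for the weights at one node $u$. We describe it for edge weights in $[\alpha,B]\subset(0,\infty)$. Let $a=\min\{\alpha,1\}$ and let $\Gamma$ be as in Lemma~\ref{l:curv}. The subroutine has parameters $q\in(0,1]$, $s\ge1$ and $\ka>0$, subject to
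\begin{equation}\label{e:standing}
\ka\le ca/s,\qquad \zeta:=\lam e^{-s/3}\le\ka^2q ,
\end{equation}
with $c$ small. In particular $s\ge3\log(\lam/q)+6\log(1/\ka)$. Put $\ell=s+\log p$. A \emph{batch} is a set of $m=\lceil C\ell/(\ka^2q)\rceil$ fresh samples, with $C$ large, and $\Eh$ denotes an average over a batch.

We are given a nonempty set $U\subseteq V\setminus\{u\}$ such that $q_{uj}\ge q/4$ for $j\in U$, and the weights $\beta_{uj}$ are known for $j\notin U$. We are also given estimates $\wh q_{uj}\in[q_{uj}/2,2q_{uj}]$ for $j\in U$. The candidate parameters form the polytope
\[
\Theta=\Big\{\theta:\ \theta_0\in[-s,h+1],\ \ (\theta_j)_{j\in U}\in[0,B]^U,\ \ \sum_{j\in U}\theta_j\le 8s/q\Big\}.
\]
Each $\theta$ defines
\[
f^\theta=\theta_0-\sum_{j\in U}\theta_j\sig_j-\sum_{j\notin U\cup\{u\}}\beta_{uj}\sig_j,\qquad r^\theta=e^{f^\theta},\qquad\pi^\theta=\frac{r^\theta}{1+r^\theta}.
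\]
We measure errors by
\[
\|\theta\|=\sum_{j\in U}q_{uj}|\theta_j|\qquad\text{and}\qquad D(\theta,\theta')=\E\big(\sqrt{r^\theta}-\sqrt{r^{\theta'}}\big)^2 .
\]

\begin{algorithm}[H]
\caption{\textsc{Refit}}
Input: node $u$, set $U$, guess $b\in[0,B]^U$. Output: $\wh\theta\in\Theta$ and $\wh N\subseteq U$.\\
1: On one batch, find $\wh\theta\in\Theta$ minimizing, to additive accuracy $\ka^2q$,
\[
\Eh\big[\log(1+r^\theta)-\sig_uf^\theta\big]+\ka\sum_{j\in U}\wh q_{uj}\,|\theta_j-b_j| .
\]
2: On a second batch, put $j$ in $\wh N$ if $\wh\theta_j\ge\alpha/2$ and at least $3/4$ of the samples with $\sig_u=\sig_j=1$ have $f^{\wh\theta}\ge-4s$.
\end{algorithm}

Step 1 takes time $p\,\mathrm{poly}(m)$. Indeed, splitting $\theta_j$ into its parts below and above $b_j$ makes the penalty linear. The objective then has bounded second derivatives, the domain has $\ell_1$-diameter $O(s/q)$, and linear optimization over the domain is done by sorting. The Frank--Wolfe method has error $O((s/q)^2/t)$ after $t$ iterations~\cite{Jaggi}.

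For use in Section~\ref{s:general}, we compare $\wh\theta$ with a vector that may differ slightly from the truth. Let $\rho=\ka/(100s)$. Call $\theta^\circ\in\Theta$, with associated functions $f^\circ,r^\circ,\pi^\circ$, a \emph{reference} if
\begin{equation}\label{e:ref}
|\theta^\circ_j-\beta_{uj}|\le\rho\beta_{uj}\quad(j\in U),\qquad|\theta^\circ_0-h_u|\le2\rho s,\qquad\E\pi^\circ=q_u .
\end{equation}
The true parameter is a reference. It lies in $\Theta$ because $e^{h_u}\ge q_u\ge q/4$ and, by Lemma~\ref{l:load},
\begin{equation}\label{e:mass}
\sum_jq_{uj}\beta_{uj}\le s .
\end{equation}
For any reference, $|f^\circ-\log r_u|\le3\rho s$ when $L_u\le s$, and $r^\circ,r_u\le\zeta$ otherwise. Hence
\begin{equation}\label{e:close}
|r^\circ-r_u|\le\ka r_u/16+\zeta,\qquad|\pi^\circ-\pi_u|\le\ka\pi_u/16+\zeta .
\end{equation}

\begin{proposition}\label{p:refit}
Fix a guess $b$ and a reference $\theta^\circ$. Let $X=\ka\|b-\theta^\circ\|+\ka^2q$, $\delta=f^{\wh\theta}-f^\circ$, and $N=N(u)\cap U$. With probability at least $1-e^{-5\ell}$,
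\begin{enumerate}
\item[(i)] $\ka\|\wh\theta-\theta^\circ\|+D(\wh\theta,\theta^\circ)+\E[\sig_u\phi(\delta)]\le CX$;
\item[(ii)] $\displaystyle\sum_{j\in\wh N\triangle N}q_{uj}+\sum_{j\in N}q_{uj}\,\phi(\wh\theta_j-\theta^\circ_j)\le C\Gamma s\,a^{-2}X$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{s:proof}. The important point is that $X$ depends on the error of the guess and not on the number of neighbors.

\subsection{The algorithm and a matching lower bound}

Now let the model be uniform, so $\alpha=B=\beta$. Then $a=\min\{\beta,1\}$ and $\Gamma=\min\{e^\beta,d+1\}$, where $d$ is any known bound on the degree ($d=p$ is allowed). Set
\[
s=C_0\log\frac2{aq},\qquad\ka=\frac{c_0\,a}{\Gamma s^2},
\]
choosing first $c_0$ small and then $C_0$ large, both in terms of $h$. Within a round, all nodes use the same batches.

\begin{algorithm}[H]
\caption{\textsc{RoundAndRefit}}
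Input: $\beta,h,d,q$ and samples. Output: edge set $\wh E$.\\
1: Compute all empirical frequencies $\wh q_{uv}$ on one batch. Let $\wh E$ be the set of pairs with $\wh q_{uv}<q/2$.\\
2: If $\beta>\log(4\lam/q)$, output $\wh E$ and stop.\\
3: For each $u$ such that $U=\{j\neq u:\wh q_{uj}\ge q/2\}$ is nonempty:\\
4: \quad Let $\wh N=\varnothing$. Repeat $\lceil s\rceil$ times: replace $\wh N$ by the set returned by \textsc{Refit}$(u,U,\beta\ind_{\wh N})$.\\
5: \quad Add $\{u,j\}$ to $\wh E$ for all $j\in\wh N$.\\
6: Output $\wh E$.
\end{algorithm}

\begin{theorem}\label{t:uniform}
Consider a uniform model with $\beta\in(0,\infty]$ on any graph $G$. Let $q\in(0,1]$ satisfy $q_{uv}\ge q$ for all non-edges. Then \textsc{RoundAndRefit} outputs $E(G)$ with probability at least $1-1/p$, using
\[
n\le C\,\Gamma^2\log^6\Big(\frac2{aq}\Big)\cdot\frac{\log p}{a^2q}
\]
samples and time $p^2\,\mathrm{poly}(n)$.
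\end{theorem}

If $q$ is unknown, one runs the algorithm with the smallest value that the available samples permit.

\begin{proof}
By Bernstein's inequality, with probability at least $1-e^{-5\ell}$ all pairs satisfy $|\wh q_{uv}-q_{uv}|\le\max\{q_{uv},q\}/8$. On this event every pair selected in Step 1 is an edge, so its weight is known to be $\beta$. Every other pair has $q_{uv}\ge q/4$, and $\wh q_{uv}$ is within a factor of two of $q_{uv}$.

An edge has $q_{uv}\le\lam e^{-\beta}$. If $\beta>\log(4\lam/q)$, Step 1 therefore finds all edges. Otherwise $\Gamma\le4\lam/q$ and $\beta/a\le s$, and our parameters satisfy \eqref{e:standing}.

Fix $u$, and let $W_t$ be the sum of $q_{uj}$ over the nodes $j\in U$ that are misclassified after $t$ rounds. By \eqref{e:mass}, $W_0\le s/\beta$. Condition on the earlier batches and apply Proposition~\ref{p:refit} with the true parameter as reference. Since $\|b-\theta^\circ\|=\beta W_t$,
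\[
W_{t+1}\le C\Gamma sa^{-2}\big(\ka\beta W_t+\ka^2q\big)\le\frac{W_t}2+\frac q{32}.
\]
After $\lceil s\rceil$ rounds, $W_t\le2^{-s}s/\beta+q/16<q/4$. Any misclassified node would contribute at least $q/4$, so there is none. A union bound over nodes and rounds gives the success probability. The algorithm uses $2\lceil s\rceil+1$ batches, which gives the bound on $n$.
\end{proof}

The lower bound is a two-point argument, and it applies to every model.

\begin{theorem}[Sample complexity lower bound]\label{t:lower}
Let $\P$ be any model \eqref{e:model}, and obtain $\P'$ by increasing one weight $\beta_{uv}$ by $t\in(0,\infty]$. A test between $\P$ and $\P'$ with both error probabilities at most $1/4$ needs
\[
n\ge\frac1{4\min\{t,1\}^2\,q_{uv}} .
\]
\end{theorem}
\begin{proof}
Let $y=q_{uv}$ and $w=e^{-t}$. The affinity $\mathcal A=\sum_\sig\sqrt{\P(\sig)\P'(\sig)}$ equals $(1-y+y\sqrt w)/\sqrt{1-y+yw}$, so
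\[
1-\mathcal A^2=\frac{y(1-y)(1-\sqrt w)^2}{1-y+yw}\le y\min\{t,1\}^2 .
\]
The squared total variation distance between the laws of $n$ samples is at most $1-\mathcal A^{2n}\le n(1-\mathcal A^2)$. The test requires it to be at least $1/4$.
\end{proof}

Taking $t=\beta$ and the non-edge that minimizes $q_{uv}$ completes the proof of Theorem~\ref{t:inf1}. Estimating the sample complexity of a graph thus reduces to estimating $q$. The following cases are proved in the Supplementary Material.

\begin{corollary}\label{c:examples}
Consider uniform models with $|h_u|\le h$, and let $q$ be the minimum of $q_{uv}$ over non-edges.
\begin{enumerate}
\item[(i)] If the maximum degree is $d$, then $1/q\le C\big(\frac{1+\lam}{1+\lam e^{-\beta}}\big)^{2d}$. For $p\ge2d+2$ this is attained up to a constant factor.
\item[(ii)] Suppose also that $\beta<\infty$, $d\ge1$, and no node has $k+1$ pairwise non-adjacent neighbors. Then $1/q=O_{\beta,h,k}(d^{4k})$. This covers line graphs ($k=2$) and unit disk graphs ($k=5$).
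\item[(iii)] For fixed $\beta<\infty$, a $1-o(1)$ fraction of all graphs on $p$ nodes have $1/q\le p^{O_{\beta,h}(1)}$.
\end{enumerate}
\end{corollary}

\subsection{Proof of Proposition~\ref{p:refit}}\label{s:proof}

Write $\delta=\delta_0+\sum_{j\in U}\delta_j\sig_j$ and $\|\delta\|=\|\wh\theta-\theta^\circ\|$. On the first batch define
\[
g_0=\Eh[\pi^\circ-\sig_u],\qquad g_j=\Eh[\sig_j(\pi^\circ-\sig_u)].
\]
By \eqref{e:ref} and \eqref{e:close}, $\E g_0=0$ and $|\E g_j|\le\ka q_{uj}/8$. The summands are bounded by one and have second moments $O(q_u)$ and $O(q_{uj})$. Let $\eta=(\ka/100)\sqrt{q/q_u}\le\ka/50$. By Bernstein's inequality, with probability at least $1-e^{-6\ell}$, for all $j\in U$,
\begin{equation}\label{e:good}
|g_0|\le\eta q_u,\quad|g_j|\le\ka q_{uj}/4,\quad q_u/2\le\Eh\pi^\circ\le2q_u,\quad\Eh[\pi^\circ\sig_j]\le3q_{uj}.
\end{equation}
Let $\wh D$ be the empirical version of $D$. The next lemma is proved in the Supplementary Material.

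\begin{lemma}\label{l:transfer}
Outside an event of probability $e^{-6\ell}$, whenever \eqref{e:good} holds we have
\[
D(\theta,\theta^\circ)\le C\big(\wh D(\theta,\theta^\circ)+\ka\|\theta-\theta^\circ\|+\ka^2q\big)\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}[Proof of part (i)]
Let $R$ be the batch average of $\mathrm{KL}(\mathrm{Ber}(\pi^\circ)\,\|\,\mathrm{Ber}(\pi^{\wh\theta}))$. The logistic loss at $\wh\theta$ exceeds the loss at $\theta^\circ$ by exactly $R+g_0\delta_0+\sum_jg_j\delta_j$. We have
\begin{equation}\label{e:R}
R\ge c\,\Eh\big[\pi^\circ\min\{\delta^2,|\delta|\}\big],\qquad R\ge c\,\wh D(\wh\theta,\theta^\circ).
\end{equation}
For the first bound, the second derivative of $t\mapsto\log(1+e^t)$ has a 1-Lipschitz logarithm and is at least $c\pi^\circ$ at $f^\circ$. For the second, divergence dominates squared Hellinger distance, and all odds are at most $e\lam$.

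Compare the objective at $\wh\theta$ and $\theta^\circ$. By \eqref{e:good} and the inequality $|\wh\theta_j-b_j|-|\theta_j^\circ-b_j|\ge|\delta_j|-2|\theta^\circ_j-b_j|$,
\begin{equation}\label{e:basic}
R+\tfrac14\ka\|\delta\|\le4X+\eta q_u|\delta_0| .
\end{equation}
To bound the last term, average $|\delta_0|\le|\delta|+\sum_j|\delta_j|\sig_j$ against $\pi^\circ$. This gives $q_u|\delta_0|\le2\Eh[\pi^\circ|\delta|]+6\|\delta\|$. For $0<t\le1$ we have $|\delta|\le t+\min\{\delta^2,|\delta|\}/t$. Taking $t=C\eta$ and using \eqref{e:R},
\[
\eta q_u|\delta_0|\le\tfrac12R+C\eta^2q_u+\tfrac18\ka\|\delta\| .
\]
Since $\eta^2q_u\le\ka^2q$, \eqref{e:basic} yields $R+\ka\|\delta\|\le CX$. Then $D(\wh\theta,\theta^\circ)\le CX$ by \eqref{e:R} and Lemma~\ref{l:transfer}. Finally,
\[
\big(\sqrt{r^{\wh\theta}}-\sqrt{r^\circ}\big)^2=r^\circ(e^{\delta/2}-1)^2\ge r^\circ\phi(\delta)/9
\]
and $r^\circ\ge\pi_u/2-\zeta$. Hence $\E[\sig_u\phi(\delta)]=\E[\pi_u\phi(\delta)]\le CX$.
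\end{proof}

\begin{proof}[Proof of part (ii)]
With probability at least $1-e^{-6\ell}$, every fraction computed in Step 2 is within $1/8$ of its population value. Part (i) gives $\P(\sig_u=1,|\delta|>1)\le CX$. Let $J=\{j\in U:\P_{uj}(|\delta|\le1)\ge1/4\}$. Lemma~\ref{l:curv} gives
\begin{equation}\label{e:J}
\sum_{j\in J}q_{uj}\phi(\delta_j)\le C\Gamma sX .
\end{equation}

Let $\mathcal B=\{|\delta|>1\}\cup\{L_u>s\}$, and call $j\in N$ \emph{exceptional} if $\P_{uj}(\mathcal B)\ge1/8$. By Lemma~\ref{l:load}(ii),
\[
\alpha\sum_{j\text{ exceptional}}q_{uj}\le8\,\E[\sig_uL_u\ind_{\mathcal B}]\le CsX+8\zeta\le CsX .
\]
Every other $j\in N$ lies in $J$. It also passes the frequency test in Step 2, because $f^{\wh\theta}\ge-4s$ outside $\mathcal B$. So it is omitted from $\wh N$ only if $|\delta_j|\ge\alpha/4$, in which case $\phi(\delta_j)\ge a^2/16$. Together with \eqref{e:J}, this bounds the contribution of $N$ to both sums in (ii).

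Now let $j\in\wh N\setminus N$, so $|\delta_j|=\wh\theta_j\ge\alpha/2$. Those in $J$ are covered by \eqref{e:J}. The rest satisfy $\P_{uj}(|\delta|>1,\,f^{\wh\theta}\ge-4s)\ge3/8$. On this event $\sum_i\wh\theta_i\sig_i\le5s$, and therefore
\[
\frac\alpha2\sum_{j\in\wh N\setminus(N\cup J)}q_{uj}\le\frac83\cdot5s\cdot\P(\sig_u=1,|\delta|>1)\le CsX.\qedhere
\]
\end{proof}

\section{Learning models with unknown weights}\label{s:general}

In this section the edge weights are arbitrary numbers in $[\alpha,B]$, with $\alpha\le1\le B$, and $q_{uv}\ge q$ for all pairs. We take $U=V\setminus\{u\}$ at every node.

\subsection{Estimating a weight from both endpoints}

Fix a pair $u,v$. Write $x=\sig-u-v$ and $\E_0F=\E[(1-\sig_u)(1-\sig_v)F]$. Given fitted odds $\wh r_u,\wh r_v$ and a function $g$ of $x$, define the statistics
\begin{align*}
T&=g(x)\,\sig_u\sig_v,\\
S&=g(x)\big\{\sig_u(1-\sig_v)\wh r_v(x)+(1-\sig_u)\sig_v\wh r_u(x)-(1-\sig_u)(1-\sig_v)\wh r_u(x)\wh r_v(x)\big\}.
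\end{align*}
By \eqref{e:delete}, $\E T=e^{-\beta_{uv}}\E_0[g\,r_ur_v]$ and
\begin{equation}\label{e:DR}
\E S=e^{\beta_{uv}}\E T-\E_0\big[g\,(\wh r_u-r_u)(\wh r_v-r_v)\big].
\end{equation}
Thus $\log(\Eh S/\Eh T)$ estimates $\beta_{uv}$ with a second-order bias.

With $g=1$, a small event on which many odds are overestimated could corrupt all edges among those nodes. We prevent this by truncation. For a candidate graph $\wh G$ with neighborhoods $\wh G(u)$, let
\begin{equation}\label{e:g}
M_u(\sig)=\sum_{j\in\wh G(u)}(1-\sig_j)\,\wh r_j(\sig),\qquad g(x)=\ind\{M_u(x)\le A,\ M_v(x)\le A\}.
\end{equation}

For a target accuracy $\eps\in(0,1]$ the parameters are
\begin{gather*}
s=C_0\Big(B+\log\frac p{\alpha\eps q}\Big),\qquad k=\frac s\alpha,\qquad K=e^Bk,\qquad A=C_1e^{2B}k,\\
\ka=\min\{\eps,c_0K^{-4}\},\qquad\tau=\rho\alpha=\frac{\ka}{100k}.
\end{gather*}
We choose $C_1$ large, then $c_0$ small, and then $C_0$ so large that $p^3K^5\zeta\le\ka\tau q$. In particular \eqref{e:standing} holds.

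\begin{algorithm}[H]
\caption{\textsc{CorrectAndRefit}}
Input: $\alpha,B,h,q,\eps$ and samples. Output: weights $b$ and edge set $\wh E$.\\
1: Compute all $\wh q_{uv}$ on one batch, and let $b=0$.\\
2: Repeat $\lceil s\rceil$ times:\\
3: \quad Run \textsc{Refit} at each $u$ with guess $(b_{uv})_v$, obtaining odds $\wh r_u$ and a set $\wh N_u$.\\
4: \quad Let $\wh G$ consist of the pairs with $v\in\wh N_u$ and $u\in\wh N_v$. Set $b_{uv}=0$ for all other pairs.\\
5: \quad Take $\lceil Ce^B\ell/(\tau^2q)\rceil$ fresh samples. For $\{u,v\}\in\wh G$, let $b_{uv}$ be $\log(\Eh S/\Eh T)$ clipped to $[0,B]$, or $0$ if either average is not positive.\\
6: Output $b$ and $\wh E=\{\{u,v\}:b_{uv}\ge\alpha/2\}$.
\end{algorithm}

\begin{theorem}\label{t:general}
Consider the model \eqref{e:model} on any graph $G$, with edge weights in $[\alpha,B]$ and $q_{uv}\ge q$ for all pairs. With probability at least $1-1/p$, \textsc{CorrectAndRefit} outputs $\wh E=E(G)$ and weights with $\max_{u\ne v}|b_{uv}-\beta_{uv}|\le\eps$. It uses
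\[
n\le\frac{CK^{12}}{\eps^2q}\le\frac{C}{\eps^2q}\Big(\frac{e^B}\alpha\log\frac p{\eps q}\Big)^{O(1)}
\]
samples and time $p^2\,\mathrm{poly}(n)$.
\end{theorem}

For the matching lower bound, take the pair that minimizes $q_{uv}$. If it is a non-edge, give it weight one. If it is an edge, delete it, which increases $q_{uv}$ by a factor of at most $e^B$. In both cases Theorem~\ref{t:lower} shows that $1/(4e^Bq_{uv})$ samples are needed to notice the change. This yields Theorem~\ref{t:inf2}.

\subsection{Contraction and proof of Theorem~\ref{t:general}}

Let $b^\circ_{uv}$ be the point of $[\beta_{uv}-\tau,\beta_{uv}+\tau]$ nearest to $b_{uv}$ if $\{u,v\}$ is an edge, and zero otherwise. We track the error beyond this tolerance:
\[
\Phi_u=\sum_vq_{uv}|b_{uv}-b^\circ_{uv}|,\qquad\Phi=\sum_u\Phi_u .
\]

\begin{lemma}\label{l:contract}
Conditional on $b$ and on accurate estimates $\wh q_{uv}$, with probability at least $1-e^{-3\ell}$ one round replaces $\Phi$ by a value $\Phi'\le CK^4(\ka\Phi+p^3\zeta)$.
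\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Step 1 is accurate as in the proof of Theorem~\ref{t:uniform}. Initially $\Phi\le ps$ by \eqref{e:mass}. With our parameters, Lemma~\ref{l:contract} gives $\Phi'\le\Phi/2+\tau q/4$, so the final value is at most $\tau q$. Every weight then has error at most $2\tau\le\min\{\eps,\alpha/4\}$.

There are $O(s)$ rounds and $\ell\le2s$, so $n\le Ce^Bs^2/(\tau^2q)\le CK^{12}/(\eps^2q)$. The constraint defining $\Theta$ bounds the degrees of $\wh G$ by $16s/(\alpha q)$. Hence Step 5 also takes time $p^2\,\mathrm{poly}(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:contract}]
\emph{Accuracy of the fits.} The weights $(b^\circ_{uv})_v$ can be completed to a reference. With intercept $h_u+2\rho s$, we have $\pi^\circ\ge(1+c\ka)\pi_u$ when $L_u\le s$, and $\pi^\circ,\pi_u\le\zeta$ otherwise. So $\E\pi^\circ>q_u$. The intercept $h_u-2\rho s$ gives the opposite inequality, and an intermediate value satisfies \eqref{e:ref}.

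Assume the conclusions of Proposition~\ref{p:refit} at every node. Write $\wh\theta_{uv},\theta^\circ_{uv}$ for the fitted and reference weights at $u$, and put
\[
\chi_u=\big(\sqrt{\wh r_u}-\sqrt{r_u^\circ}\big)^2,\qquad X_u=C\ka\Phi_u .
\]
If $\Phi_u>\ka q$, the proposition and \eqref{e:close} give
\begin{gather}
|r^\circ_u-r_u|\le C(\ka r_u+\zeta),\qquad\E\chi_u\le X_u,\label{e:fit1}\\
\sum_{v\in\wh N_u\triangle N(u)}q_{uv}+\sum_{v\in N(u)}q_{uv}\,\phi(\wh\theta_{uv}-\theta^\circ_{uv})\le K^2X_u.\label{e:fit2}
\end{gather}
If $\Phi_u\le\ka q$, part (i) gives $\sum_j|\delta_j|\le C\ka$ and $\E[\phi(\delta)\mid\sig_u=1]\le C\ka^2$, so $|\delta|\le C\ka$ everywhere. The bound in part (ii) is less than $q$, so $\wh N_u=N(u)$. At such a node we redefine $\theta^\circ$ to be $\wh\theta$. Now \eqref{e:fit1} and \eqref{e:fit2} hold at all nodes, and $\theta^\circ_{uv}\in[\alpha/2,B]$ on edges. From \eqref{e:fit1},
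\begin{equation}\label{e:point}
H_u:=\big(\sqrt{\wh r_u}-\sqrt{r_u}\big)^2\le C(\chi_u+\ka^2r_u+\zeta),\qquad\wh r_u\le C(r_u+\chi_u+\zeta).
\end{equation}

\emph{The bias.} Consider a pair $\{u,v\}$ that belongs to both $G$ and $\wh G$. By the arithmetic--geometric mean inequality,
\[
|\wh r_u-r_u|\,|\wh r_v-r_v|\le H_u(\wh r_v+r_v)+H_v(\wh r_u+r_u).
\]
Let $I_{uv}=\E_0[g\,\chi_u\wh r_v]+\E_0[\chi_ur_v]$. Using \eqref{e:point} and $\E_0[r_ur_v]\le e^Bq_{uv}$, we obtain
\begin{equation}\label{e:bias}
\E_0\big[g\,|\wh r_u-r_u|\,|\wh r_v-r_v|\big]\le C\big(\ka^2e^Bq_{uv}+I_{uv}+I_{vu}\big).
\end{equation}

We sum $I_{uv}$ over $v\in N(u)\cap\wh G(u)$. By \eqref{e:g}, the first terms sum to at most $AX_u$. For the second terms, \eqref{e:delete} gives $\E_0[\chi_ur_v]\le\E[\sig_v\chi_u(\sig-v)]$. Removing an occupied $v$ multiplies $\wh r_u$ by $e^{\wh\theta_{uv}}$ and $r_u^\circ$ by $e^{\theta^\circ_{uv}}$, so
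\[
\chi_u(\sig-v)\le2e^B\big(\chi_u(\sig)+r^\circ_u(\sig)\,\phi(\wh\theta_{uv}-\theta^\circ_{uv})\big).
\]
We have $\E[\sig_vr_u^\circ]\le Cq_{uv}$. Moreover, if more than $2k$ nodes of $N(u)\cap\wh G(u)$ are occupied, then $\wh r_u,r_u^\circ\le\zeta$. Hence $\sum_v\E[\sig_v\chi_u]\le2kX_u+p\zeta$. With \eqref{e:fit2}, this gives
\begin{equation}\label{e:sumI}
\sum_{v\in N(u)\cap\wh G(u)}I_{uv}\le CK^3(X_u+p\zeta).
\end{equation}

\emph{The truncation.} Let $\bar\chi_j$ equal $\chi_j$ when at most $2k$ nodes of $\wh G(j)$ are occupied, and zero otherwise. In the second case $\wh r_j\le\zeta$, so always $\wh r_j\le C(r_j+\bar\chi_j+\zeta)$. By \eqref{e:delete} and Lemma~\ref{l:load}(i),
\begin{equation}\label{e:M}
\E[\sig_u\sig_vM_u]\le C(kq_{uv}+I'_{uv}),\quad\text{where}\quad
I'_{uv}=\E\Big[\sig_u\sig_v\Big(\sum_{j\in\wh G(u)\setminus N(u)}\sig_j+\sum_{j\in\wh G(u)}\bar\chi_j\Big)\Big].
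\end{equation}
Lemma~\ref{l:load}(ii) shows that $\sig_u\sum_{v\in N(u)}\sig_v\le k$ outside an event of probability $\zeta$. Using \eqref{e:fit2} and the symmetry of $\wh G$,
\begin{equation}\label{e:sumI2}
\sum_u\sum_{v\in N(u)}I'_{uv}\le kK^2\sum_uX_u+2k^2\sum_jX_j+Cp^3\zeta .
\end{equation}

\emph{The new weights.} For an edge of $G\cap\wh G$ put $Y_{uv}=I_{uv}+I_{vu}+I'_{uv}+I'_{vu}$, and suppose first that $Y_{uv}\le cq_{uv}$ for a small $c$. Since $M_u(\sig-u-v)\le e^{2B}M_u(\sig)+C$, Markov's inequality and \eqref{e:M} give $\E T\ge q_{uv}/2$ for $C_1$ large. The statistic $S$ is bounded by $C$, and $\E|S|\le Ce^Bq_{uv}$ by \eqref{e:point} and \eqref{e:bias}.

By Bernstein's inequality, with probability at least $1-e^{-5\ell}$, both $\Eh S$ and $\Eh T$ are within $\tau q_{uv}/100$ of their means for all such edges. Then \eqref{e:DR} and \eqref{e:bias} show that the new weight satisfies
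\[
|b_{uv}-\beta_{uv}|\le\tau/2+C\ka^2e^B+CY_{uv}/q_{uv}\le\tau+CY_{uv}/q_{uv}.
\]
For edges with $Y_{uv}>cq_{uv}$, and for pairs in $G\triangle\wh G$, the error is at most $B$. All remaining pairs have error zero. Therefore
\[
\Phi'\le CB\sum_{\{u,v\}\in G\cap\wh G}Y_{uv}+2B\sum_{\{u,v\}\in G\triangle\wh G}q_{uv}.
\]
The lemma follows from \eqref{e:fit2}, \eqref{e:sumI}, \eqref{e:sumI2}, and $\sum_uX_u=C\ka\Phi$.
\end{proof}

\section*{Supplementary material}

\subsection*{Proof of Lemma~\ref{l:transfer}}

We prove the bound on a grid and extend it by random rounding, as in Maurey's method and its use for penalized likelihood~\cite{BHLL}.

For $j\in U$ choose $\gamma_j\in[\ka/2,\ka]$ such that $\theta_j^\circ$ is a multiple of $\gamma_j$. This is possible because $\theta^\circ_j$ is zero or at least $\alpha/2$. The grid consists of the vectors $\tilde\theta$ with
\[
\tilde\theta_0\in(\ka\sqrt q\,\mathbb Z)\cap[-s,h+1],\qquad\tilde\theta_j\in(\gamma_j\mathbb Z)\cap[0,8s/q+1].
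\]
By \eqref{e:standing}, each coordinate takes at most $e^s$ values. Let $\nu(\tilde\theta)$ count the $j\in U$ with $\tilde\theta_j\ne\theta^\circ_j$. At most $e^{(\nu+1)\ell}$ grid points have a given count $\nu$.

The summands of $\wh D(\tilde\theta,\theta^\circ)$ lie in $[0,e\lam]$. Chernoff's bound therefore gives $\wh D\ge D/2$ except with probability $\exp(-mD/(8e\lam))$. By a union bound, with probability at least $1-e^{-6\ell}$ all grid points satisfy
\[
D(\tilde\theta,\theta^\circ)\le2\wh D(\tilde\theta,\theta^\circ)+C(\nu(\tilde\theta)+1)\ka^2q .\tag{S.1}
\]

Fix a batch satisfying (S.1) and \eqref{e:good}, and fix $\theta\in\Theta$. Moving $\theta_0$ to the grid changes $\sqrt{r^\theta}$ by at most $C\ka\sqrt q$, so we may assume $\theta_0$ is already there. Round each $\theta_j$ independently to an adjacent grid point, preserving its mean. Denote the result by $\tilde\theta$ and expectation over the rounding by $\mathbb E$. Since $0$ and $\theta^\circ_j$ are grid points,
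\[
\mathrm{Var}(\tilde\theta_j)\le\ka\min\{\theta_j,|\theta_j-\theta^\circ_j|\},\qquad
\mathbb E\nu(\tilde\theta)\le\frac2\ka\sum_{j\in U}|\theta_j-\theta_j^\circ|\le\frac{8\|\theta-\theta^\circ\|}{\ka q}.
\]

For a fixed $\sig$ let $\xi=f^{\tilde\theta}-f^\theta$ and $w=\sum_{j\in U}\min\{\theta_j,|\theta_j-\theta_j^\circ|\}\sig_j$. We have $\mathbb Ee^{\xi/2}\ge1$ and $\mathbb Ee^\xi\le e^{\ka w}$, so
\[
\mathbb E\big(\sqrt{r^{\tilde\theta}}-\sqrt{r^\theta}\big)^2\le r^\theta(e^{\ka w}-1).
\]
If $w>s$, the right side is at most $\zeta$, because $r^\theta\le e\lam e^{-w}$. If $w\le s$, it is at most
\[
2\ka w\,r^\theta\le4\ka w\,r^\circ+4\ka s\big(\sqrt{r^\theta}-\sqrt{r^\circ}\big)^2 .
\]
Both $\E[r^\circ\sig_j]$ and $\Eh[r^\circ\sig_j]$ are at most $Cq_{uj}$, by \eqref{e:close} and \eqref{e:good}. Averaging over $\sig$ gives
\[
\mathbb ED(\tilde\theta,\theta)\le C\ka\|\theta-\theta^\circ\|+\tfrac1{10}D(\theta,\theta^\circ)+\zeta ,\tag{S.2}
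\]
and the same inequality with $\wh D$ in place of $D$.

Finally, $\sqrt D$ and $\sqrt{\wh D}$ satisfy the triangle inequality. By (S.1),
\[
D(\theta,\theta^\circ)\le2\mathbb ED(\tilde\theta,\theta)+8\mathbb E\wh D(\tilde\theta,\theta)+8\wh D(\theta,\theta^\circ)+C(\mathbb E\nu(\tilde\theta)+1)\ka^2q .
\]
Insert (S.2) and the bound on $\mathbb E\nu(\tilde\theta)$, and move $D(\theta,\theta^\circ)/5$ to the left side.\qed

\subsection*{Proof of Corollary~\ref{c:examples}}

Let $\{u,v\}$ be a non-edge, and let $Z'$ and $\E'$ refer to the model with $u$ and $v$ removed. Since $Z\le(1+\lam)^2Z'$,
\[
q_{uv}=e^{h_u+h_v}\frac{Z'}Z\,\E'e^{-L_u-L_v}\ge c\,\E'e^{-L_u-L_v}.\tag{S.3}
\]

(i) The last expectation is the factor by which $Z'$ changes under at most $2d$ successive operations, each lowering one field by $\beta$. In every intermediate model, a node is occupied with probability at most $\lam/(1+\lam)$. So each operation multiplies the partition function by at least $\varrho=(1+\lam e^{-\beta})/(1+\lam)$, and $q\ge c\varrho^{2d}$. Conversely, take two disjoint stars of degree $d$ with all fields equal to $h$. Their centers satisfy $q_{uv}\le\lam^2\varrho^{2d}$.

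For (ii) and (iii), suppose every set of $t$ nodes within a neighborhood spans at least $(t/\beta)\log(4\lam d)$ edges. By repeated use of \eqref{e:delete}, such a set is fully occupied with probability at most $\lam^t(4\lam d)^{-t}$. A union bound shows that, with probability at least $1/2$ under $\E'$, both $N(u)$ and $N(v)$ contain fewer than $t$ occupied nodes. Then (S.3) gives $q\ge ce^{-2\beta t}$.

In case (ii), Tur\'an's theorem guarantees at least $t(t/k-1)/2$ edges. We may therefore take $t=\lceil k+(2k/\beta)\log(4\lam d)\rceil$.

In case (iii), take $d=p$ and $t=\lceil C'\log p\rceil$, with $C'$ large in terms of $\beta$ and $h$. In a uniformly random graph, a given set of $t$ nodes spans fewer than $t^2/8$ edges with probability $e^{-\Omega(t^2)}$. A union bound over at most $p^t$ sets completes the proof.\qed

\end{document}
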